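\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof of the Solvability Criterion for Inglenook Shunting Puzzles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an inglenook puzzle, an engine working from a headshunt of bounded length must rearrange wagons that stand in sidings of bounded length. Blackburn determined exactly when such a puzzle can always be solved, assuming that the wagons may start in any order and that the goal prescribes the wagon at the end of some siding. This article gives a short, self-contained proof of his theorem, for any number of sidings of any lengths. The procedure for steering a wagon to its destination is replaced by the choice of a single position. We do not reprove his separate bounds on the number of moves.
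\end{abstract}

\section{Introduction}

This paper gives a new proof of the main theorem of Blackburn~\cite{Blackburn}, which says when an inglenook puzzle can always be solved. We first explain the theorem and the idea of the proof informally. We then compare the proof with earlier work and outline the sections that follow.

\subsection{A non-technical summary}

An inglenook layout consists of some \emph{sidings}, each closed by a buffer stop, that meet at a set of points. Beyond the points lies one more track, the \emph{headshunt}, where the engine stands. In one move the engine visits a siding, collects or leaves some wagons, and returns. We suppose that the layout is not completely full, that the wagons may start in any order, and that the goal names (at least) the wagon that must finish at the buffer stop of some siding.

Say that the \emph{capacity} of a siding is the number of wagons it holds, and that the capacity of the headshunt is one less than the number of wagons it holds. Blackburn's theorem states that a puzzle with two or more wagons can always be solved exactly when:
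\begin{itemize}
\item at least three tracks have positive capacity; and
\item whichever track is left out, the capacities of the others add up to at least the number of wagons.
\end{itemize}
The classic puzzle has eight wagons, sidings that hold $5$, $3$ and $3$, and a headshunt that holds $3$. It just qualifies, since $2+3+3=8$.

Why are these conditions enough? Suppose that wagon $a$ stands at the buffer stop of the longest siding, and we want wagon $b$ there. While we leave $a$ alone we are playing a smaller puzzle, so by induction we can arrange the other wagons \emph{however we like}. The same will be true once $b$ has taken its place. So we need only one position from which either wagon can be put at the buffer stop, and we need not say how to get there. Such a position is easy to write down: leave the longest siding empty, and stand $a$ and $b$ next to the points on two other tracks. Figure~\ref{fig:link} shows this for the classic puzzle.

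\begin{figure}[ht]
\[
\begin{array}{c|c|c|cl}
\text{Headshunt}&\text{Siding 1}&\text{Siding 2}&\text{Siding 3}\\\cline{1-4}
\texttt{1 b -}&\texttt{- - - - a}&\texttt{- 2 3}&\texttt{4 5 6}&(a\text{ at the stop})\\
\texttt{1 b a}&\texttt{- - - - -}&\texttt{- 2 3}&\texttt{4 5 6}\\
\texttt{1 b -}&\texttt{- - - - -}&\texttt{a 2 3}&\texttt{4 5 6}&(\text{the link})\\
\texttt{1 - -}&\texttt{- - - - b}&\texttt{a 2 3}&\texttt{4 5 6}&(b\text{ at the stop})
\end{array}
\]
\caption{Replacing $a$ by $b$ in three moves. The engine is at the left of the headshunt, the buffer stops are at the right of the sidings, and dashes are free places.}
\label{fig:link}
\end{figure}

\subsection{Related literature}

Blackburn's proof~\cite{Blackburn} translates the problem into a puzzle with piles of cards, and then fixes one card at the bottom of a pile and uses induction. Most of the work lies in bringing that card to its place. This is done by a procedure in four stages that keeps count of the free spaces, with a separate argument by transpositions when every pile holds one card. We take three things from his paper: the induction that fixes a wagon, the use of one spare place in the headshunt to carry wagons, and the obstructions that show the conditions are necessary. What changes is that we apply the inductive hypothesis twice, once on each side of the linking position. The four-stage procedure, the transpositions and the card puzzle are then all unnecessary.

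Splitting a graph of positions into copies of a smaller graph, and then linking the copies, is an old device. It is the usual solution of the Tower of Hanoi (see~\cite{Hinz}), and it describes the star and pancake networks of Akers and Krishnamurthy~\cite{Akers}. Defant and Kravitz~\cite[Section~5]{DefantKravitz} use an induction of this kind for friends-and-strangers graphs. Our contribution is the observation that Blackburn's conditions provide the links directly.

Han, Stiffler, Bekris and Yu~\cite{Han} note that moving objects between bounded stacks is an instance of pebble motion on a tree, and give an explicit swapping procedure for stacks of equal depth. By this route the criterion for the card puzzle can also be deduced from the theorem of Kornhauser, Miller and Spirakis~\cite{KMS} on pebble motion (restated in~\cite[Theorem~A]{NakamigawaSakuma}), but the work then lies in that more general theorem. Simonis and Quesada~\cite{Simonis} study computational models of inglenook puzzles. Our proof relies on none of these results.

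\subsection{Structure of the paper}

Section~\ref{sec:statement} states the criterion (Theorem~\ref{thm:main}) and deduces it from a lemma on connectivity (Lemma~\ref{lem:connected}). Section~\ref{sec:graph} proves the lemma. Section~\ref{sec:moves} comments on the number of moves that the proof uses.

\section{Problem statement and a connectivity lemma}
\label{sec:statement}

The definitions are those of~\cite{Blackburn}. A \emph{layout} has $w$ wagons, a headshunt of length $h$, and $s$ sidings of lengths $m_1,\ldots,m_s$. All these numbers are positive integers, and $w<h+m_1+\cdots+m_s$. We call the headshunt Track~$0$ and Siding~$i$ Track~$i$, and we put
\[
m_0=h-1.
\]

\begin{definition}
A \emph{position} is a sequence $(W_0,W_1,\ldots,W_s)$ of lists that together contain each wagon exactly once, with $|W_0|\leq h$ and $|W_i|\leq m_i$ for $i\geq 1$.
\end{definition}

The list $W_0$ is read from the engine to the points, and the other lists from the points to the buffer stop. So the \emph{last} wagon of a siding is the one at its buffer stop.

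\begin{definition}
A \emph{move on Siding~$r$} changes one position into another, preserving the concatenation $W_0W_r$ and every list $W_i$ with $i\notin\{0,r\}$. Moves are reversible, so they form the edges of an undirected graph $\Gamma$ on the positions, the \emph{inglenook graph}.
\end{definition}

\begin{definition}
An \emph{inglenook puzzle} is a layout together with non-empty sets $S$ and $F$ of starting and finishing positions. It \emph{can always be solved} if every position in $S$ is joined by a path in $\Gamma$ to some position in $F$. It is \emph{natural} if $S$ is closed under permuting the wagons, and there are a wagon $\omega$ and a Siding~$z$ such that $\omega$ is the last wagon of Siding~$z$ in every position in $F$.
\end{definition}

(The assumption that $S$ and $F$ are non-empty is implicit in~\cite{Blackburn}.)

\begin{theorem}[Blackburn {\cite[Theorem~1]{Blackburn}}]
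\label{thm:main}
A natural inglenook puzzle can always be solved if and only if either $w=1$ or both of the following conditions hold:
\begin{itemize}
\item[\textup{(A)}] at least three of $m_0,m_1,\ldots,m_s$ are positive;
\item[\textup{(B)}] $\sum_{i\neq j}m_i\geq w$ for every $j\in\{0,1,\ldots,s\}$, where $i$ also ranges over $\{0,1,\ldots,s\}$.
\end{itemize}
\end{theorem}

This is Blackburn's statement in different notation. Condition~(A) says that either $h>1$ and $s>1$, or $h=1$ and $s>2$. Condition~(B) is strongest when $m_j$ is largest, so it is his inequality
\[
h-1+m_1+\cdots+m_s\geq w+\max\{h-1,m_1,\ldots,m_s\}.
\]
The heart of the theorem is the following lemma, which we prove in Section~\ref{sec:graph}.

\begin{lemma}
\label{lem:connected}
If $w=1$, or if \textup{(A)} and \textup{(B)} both hold, then $\Gamma$ is connected.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
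The `if' part is immediate from Lemma~\ref{lem:connected}. For the converse, suppose that $w\geq2$ and that (A) or (B) fails. Choose $p\in S$, and call a wagon \emph{barred} if no sequence of moves from $p$ makes it the last wagon of Siding~$z$. It is enough to find a barred wagon: exchanging it with $\omega$ in $p$, if the two differ, gives a starting position from which $F$ cannot be reached.

Suppose that (A) fails. If $s=1$, no move changes the list $W_0W_z$. Otherwise $s=2$ and $h=1$. Then no move changes the list $\overline{W_y}\,W_0W_z$, where $y$ is the other siding and the bar denotes reversal. (Indeed, $\overline{W_y}\,W_0$ is the reverse of $W_0W_y$, because $|W_0|\leq1$.) In both cases the first wagon of the list is barred.

Suppose that (B) fails for $j=0$. The sidings cannot hold all the wagons, so $W_0$ is never empty. Hence no move changes its first wagon, and that wagon is barred.

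Finally, suppose that (B) fails for some $j\geq1$. The headshunt and the sidings other than Siding~$j$ hold at most $w$ wagons in total, so they are all full whenever Siding~$j$ is empty. In particular, $W_0W_j$ is never empty. Its last wagon $c$ never changes: a move on Siding~$j$ preserves $W_0W_j$, while a move on another siding is possible only when $W_j$ is non-empty, and preserves $W_j$. If $j\neq z$ then $c$ is barred, and if $j=z$ then every other wagon is barred.
\end{proof}

\section{The inglenook graph}
\label{sec:graph}

In this section we show that the conditions of Theorem~\ref{thm:main} make $\Gamma$ connected.

\begin{proof}[Proof of Lemma~\ref{lem:connected}]
We use induction on $w$. When $w=1$, every position is at most one move from the position with the wagon in the headshunt.

Let $w\geq2$, and number the sidings so that Siding~$1$ is a longest one. By~(A) there is a Siding~$2$, and there is an index $t\notin\{1,2\}$ with $m_t>0$ (possibly $t=0$). For each wagon $a$, let $V_a$ be the set of positions in which $a$ is the last wagon of Siding~$1$.

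\emph{Each set $V_a$ is connected.} Regard $a$ as part of the buffer stop. Then $V_a$ is the set of positions of a layout with $w-1$ wagons, in which Siding~$1$ is one shorter (or absent, if $m_1=1$), and every move of this smaller layout is a move of the original. So we need only check that the inductive hypothesis applies to it. This is clear if $w=2$, so let $w\geq3$. Condition~(B) survives, since $w$ falls by $1$ and each sum falls by at most $1$. Condition~(A) survives unless $m_1=1$ and $m_1,m_2,m_t$ are the only positive $m_i$. But then $m_2=1$ too, and (B) with $j=t$ gives $w\leq m_1+m_2=2$, a contradiction.

\emph{Any two sets $V_a$ and $V_b$ are joined by a path.} Let $a\neq b$. Put $a$ on Track~$2$ and $b$ on Track~$t$, and put the other wagons on the tracks other than Siding~$1$, with at most $m_i$ wagons in all on each Track~$i$. This is possible by~(B) with $j=1$. Order Tracks~$2$ and~$t$ so that $a$ and $b$ are nearest the points. In this position Siding~$1$ is empty and, as $m_0=h-1$, the headshunt has room for one more wagon. So the engine can take either $a$ or $b$ to Siding~$1$ in at most two moves, and the position is joined to both $V_a$ and $V_b$.

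\emph{Every position is joined to some $V_a$.} A position in no $V_a$ has Siding~$1$ empty. Collect a wagon if the headshunt is empty, and then leave a wagon in Siding~$1$.

These three statements show that $\Gamma$ is connected.
\end{proof}

\section{How many moves does the proof use?}
\label{sec:moves}

Let $d(w)$ be the largest diameter of $\Gamma$ over the layouts with $w$ wagons that satisfy the hypothesis of Lemma~\ref{lem:connected}. The path constructed in Section~\ref{sec:graph} has at most two moves at each end, at most four moves in the link, and at most two passages through a smaller puzzle. So $d(1)\leq2$ and $d(w)\leq 2d(w-1)+8$, giving $d(w)\leq5\cdot2^w-8$.

As with the Tower of Hanoi, the exponential growth comes from using the inductive hypothesis twice. Blackburn's explicit procedure is far more economical, and he uses it to prove a separate theorem~\cite[Theorem~7]{Blackburn} that includes an upper bound quadratic in~$w$. The present argument does not give that bound. Can the linking positions be chosen, in terms of the start and the finish, so that the same recursion produces solutions of polynomial length?

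\begin{thebibliography}{9}

\bibitem{Akers} S.~B. Akers and B.~Krishnamurthy, `A group-theoretic model for symmetric interconnection networks', \emph{IEEE Trans. Comput.} \textbf{38} (1989), 555--566.

\bibitem{Blackburn} S.~R. Blackburn, `Inglenook shunting puzzles', \emph{Electron. J. Combin.} \textbf{26}(2) (2019), \#P2.8. Theorem numbers refer to arXiv:1810.07970.

\bibitem{DefantKravitz} C.~Defant and N.~Kravitz, `Friends and strangers walking on graphs', arXiv:2009.05040.

\bibitem{Han} S.~D. Han, N.~M. Stiffler, K.~E. Bekris and J.~Yu, `Efficient, high-quality stack rearrangement', arXiv:1706.09949.

\bibitem{Hinz} A.~M. Hinz, S.~Klav\v{z}ar, U.~Milutinovi\'c and C.~Petr, \emph{The Tower of Hanoi: Myths and Maths}, Birkh\"auser, Basel, 2013.

\bibitem{KMS} D.~Kornhauser, G.~Miller and P.~Spirakis, `Coordinating pebble motion on graphs, the diameter of permutation groups, and applications', in \emph{Proc. 25th IEEE Symposium on Foundations of Computer Science} (1984), 241--250.

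\bibitem{NakamigawaSakuma} T.~Nakamigawa and T.~Sakuma, `A structural characterization of cubic complexity in pebble motion', arXiv:2503.20550.

\bibitem{Simonis} H.~Simonis and L.~Quesada, `Modeling the Inglenook shunting puzzle', ModRef 2025.

\end{thebibliography}

\end{document}
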